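\documentclass[letterpaper, 10pt, conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Non-Uniform Demand Stream Assignment\\ Without the Strong Perfect Graph Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the non-uniform demand stream assignment problem, a single source must deliver data to each sink at that sink's max-flow rate, along prescribed paths and without intermediate decoding. Koo and Gill showed that this problem is tractable when an associated coloring graph is Berge. Their proof rests on the strong perfect graph theorem. We give a short, self-contained proof which uses no result on perfect graphs. The paths are colored one at a time, and each conflict is removed by interchanging two colors. When the coloring graph has no odd hole, this procedure decides whether a solution exists and, if so, finds one in polynomial time.
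\end{abstract}

\section{Introduction}

Network coding lets a source multicast at the smallest of the max-flow rates to its sinks~\cite{acly}. A sink with a larger max-flow could in principle receive more. The non-uniform demand problem of Cassuto and Bruck~\cite{cb} asks whether the sinks can be served at different rates, when each sink cares only about how many streams it obtains.

Koo and Gill~\cite{kg} study the version in which every sink demands its own max-flow, the paths to each sink are fixed, and nodes inside the network never remove data that has been mixed in. They translate this version into graph coloring. Their main theorem~\cite[Theorem~6]{kg} states that, when the coloring graph is Berge, the existence of a solution can be decided in polynomial time, and that their stream assignment algorithm finds a solution if there is one. The proof computes the clique number and then appeals to the strong perfect graph theorem~\cite{spgt}, whose published proof runs to 179 pages. No procedure is given for the coloring step itself.

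In this work we prove the same theorem directly. In the coloring graph, each vertex representing a path lies in a distinguished clique, formed by the paths to the same sink. To free a color for such a vertex, we take the offending neighbor which has the most neighbors in that clique, and we interchange two colors starting from it. If the interchange created a new conflict, there would be either an odd hole or a better choice of neighbor. This observation, Lemma~\ref{lem:exchange}, takes the place of the strong perfect graph theorem. It also carries out the coloring step in polynomial time.

\subsection{Related Work}

The model, the coloring graph, and the statements of Theorems~\ref{thm:closure} and~\ref{thm:coloring} come from~\cite{kg}. The counting test that we use is implicit in the clique formula of~\cite[Lemma~5]{kg}. We prove all that we need of these results. Our proof of Theorem~\ref{thm:closure} includes the construction of a code, which~\cite{kg} leaves unspecified, by the edge-by-edge method of Jaggi \textit{et al.}~\cite{jaggi}.

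The proof of the strong perfect graph theorem was shortened in~\cite{even}, but it remains long. Once a graph is known to be perfect, it can be colored in polynomial time by the ellipsoid method~\cite{gls} or by the recent walk-counting algorithm of Ahmadi, Kothari, and Tang~\cite{akt}. These algorithms take perfection as given, so they do not remove the need to prove it.

The closest graph-theoretic work we know is that of Maffray and Preissmann~\cite{split}. They prove that a Berge graph is perfect if each of its induced subgraphs has a vertex whose neighborhood splits into a clique and a stable set. A coloring graph has this neighborhood property once we keep at most one fictitious vertex per sink, and Lov\'asz's replication lemma~\cite{lovasz} restores the others. Thus the perfection of Berge coloring graphs also follows from results older than~\cite{spgt}. That route still places the difficulty in a cited theorem on a more general class, and we do not use it.

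Two-color interchanges go back to Kempe~\cite{kempe}. They have been used to color classes of Berge graphs vertex by vertex, for instance by Tucker~\cite{tucker} and by Maffray and Preissmann~\cite{seq}, and the parity fact in Lemma~\ref{lem:parity} is folklore. Our contribution is a rule for choosing the interchange which makes this elementary method succeed on every coloring graph without odd holes.

\subsection{Outline of Paper}

Section~\ref{sec:notation} fixes the model, and Section~\ref{sec:assign} characterizes the decodable assignments. Section~\ref{sec:alg} describes the coloring graph and the algorithm. Section~\ref{sec:main} contains the new argument and the main theorem. It can be read on its own once the coloring graph and the algorithm are known, taking Theorems~\ref{thm:closure} and~\ref{thm:coloring} as stated.

\section{Notation and Definitions}
\label{sec:notation}

The network is a directed acyclic graph $G$ with unit-capacity edges, a source $s$, and sinks $1,\ldots,t$. For each sink $j$ we are given a maximum family $\mathcal{P}_j$ of edge-disjoint paths from $s$ to $j$. Write $n_j=|\mathcal{P}_j|$ and $n=\max_j n_j$, and let $\mathcal{P}$ be the disjoint union of the families. The source holds $n$ streams $X_1,\ldots,X_n$, each an arbitrary symbol of a common finite alphabet $A$ with $|A|\ge2$.

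A path $p$ \emph{contaminates} a path $p'$ if one can start on $p$, travel forward, change paths one or more times at successive shared edges, and end on $p'$. This is the recursive definition of~\cite{kg}, unrolled. Put
\[
\mathcal{C}_j=\mathcal{P}_j\cup\{p : p\text{ contaminates some }p'\in\mathcal{P}_j\}
\]
and
\[
m_{i,j}=|\mathcal{P}_i\cap\mathcal{C}_j| .
\]
The sets $\mathcal{C}_j$ can be computed in polynomial time by one pass over the edges in topological order.

\begin{definition}
An assignment $f:\mathcal{P}\to\{1,\ldots,n\}$ of streams to paths is \emph{saturating} if it is injective on each $\mathcal{P}_j$.
\end{definition}

Given $f$, each path $p$ through an edge $e$ supplies one \emph{input} to $e$. This input is the symbol on the preceding edge of $p$, or $X_{f(p)}$ if $e$ is the first edge of $p$. A \emph{code} places on each edge a symbol of $A$ which is a function of its inputs. Sink $j$ receives the tuple $Y_j\in A^{n_j}$ of symbols on the last edges of its paths. A symbol \emph{depends} on a stream if changing that stream alone can change the symbol.

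\begin{definition}
A code is \emph{decodable} if, for every $j$, the tuple $Y_j$ determines the streams indexed by $f(\mathcal{P}_j)$. It has \emph{no intermediate decoding} if the symbol on each edge depends on every stream on which one of its inputs depends.
\end{definition}

In a code with no intermediate decoding, the streams on which an edge depends are exactly those on which at least one of its inputs depends. Tracing inputs back to the source shows that
\begin{equation}
\label{eq:depends}
Y_j\text{ depends on }X_\ell\iff \ell\in f(\mathcal{C}_j).
\end{equation}

\section{The Stream Assignment Problem}
\label{sec:assign}

\begin{definition}
A \emph{solution} is a saturating assignment together with a decodable code, over some alphabet, which has no intermediate decoding.
\end{definition}

The problem is to decide whether a solution exists for the given paths, and to find one. We first reduce it to a condition on the assignment alone.

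\begin{theorem}
\label{thm:closure}
A saturating assignment $f$ is part of a solution if and only if
\begin{equation}
\label{eq:closure}
f(\mathcal{C}_j)=f(\mathcal{P}_j)\quad\text{for every sink }j.
\end{equation}
When \eqref{eq:closure} holds, a suitable linear code can be constructed in polynomial time.
\end{theorem}

\begin{proof}
In a solution, the decoder of sink $j$ maps $A^{n_j}$ onto $A^{n_j}$, so it is a bijection. Hence $Y_j$ is a function of the decoded streams only, and \eqref{eq:depends} gives \eqref{eq:closure}.

Conversely, assume \eqref{eq:closure}, and let $A=\mathbb{F}_q$ for the least prime $q>t(n+t)$. Identify a linear combination of streams with its coefficient vector in $\mathbb{F}_q^n$. Each path $p$ holds a current vector, initially the unit vector with index $f(p)$. We process the used edges in topological order, keeping the current vectors of each sink linearly independent. They are independent at the start because $f$ is saturating.

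Suppose the next edge lies on $r$ paths, with current vectors $g_0,\ldots,g_{r-1}$. These paths lead to distinct sinks, so $r\le t$. We send $g=\sum_k\lambda^kg_k$ on the edge and make $g$ the current vector of all $r$ paths. To choose $\lambda$, consider the following linear functionals:
\begin{itemize}
\item for each $k$, one which is nonzero on $g_k$ and vanishes on the other current vectors of the same sink;
\item each coordinate which is nonzero on some $g_k$.
\end{itemize}
There are at most $t+n$ of them, and each takes $g$ to a nonzero polynomial in $\lambda$ of degree less than $t$. So some $\lambda\in\mathbb{F}_q$, which we find by trial, is a root of none. The functionals of the first kind ensure that independence is preserved. Those of the second kind ensure that no stream is canceled, so there is no intermediate decoding.

At the end, sink $j$ has $n_j$ independent vectors. By \eqref{eq:depends} and \eqref{eq:closure}, they are supported on the $n_j$ coordinates $f(\mathcal{P}_j)$, so the sink can solve for its streams.
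\end{proof}

Allowing a sink to read all of its incoming edges would change nothing. In the first paragraph of the proof, one replaces $Y_j$ by the $n_j$ symbols on a minimum cut, which determine everything the sink sees.

\section{An Algorithm for Stream Assignment}
\label{sec:alg}

The \emph{coloring graph} $\hat G$ of~\cite{kg} has the paths in $\mathcal{P}$ as its \emph{regular} vertices. For each sink $j$ it also has a set $F_j$ of $n-n_j$ \emph{fictitious} vertices. Each $\mathcal{P}_j$ and each $F_j$ is a clique, every vertex of $F_j$ is adjacent to every vertex of $\mathcal{C}_j$, and there are no other edges. Two consequences will be used repeatedly:
\begin{itemize}
\item[(R)] Adjacent regular vertices lie in the same $\mathcal{P}_i$.
\item[(F)] Adjacent fictitious vertices lie in the same $F_j$, and so have the same neighbors apart from each other.
\end{itemize}

\begin{theorem}
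\label{thm:coloring}
The saturating assignments satisfying \eqref{eq:closure} are exactly the restrictions to $\mathcal{P}$ of the proper colorings of $\hat G$ with colors $1,\ldots,n$.
\end{theorem}

\begin{proof}
Let $f$ be such a coloring. It is injective on the clique $\mathcal{P}_j\cup F_j$, which has $n$ vertices, so the colors absent from $F_j$ are exactly $f(\mathcal{P}_j)$. Every vertex of $\mathcal{C}_j$ has one of these colors, which gives \eqref{eq:closure}. Conversely, a saturating assignment satisfying \eqref{eq:closure} extends to a proper coloring by giving $F_j$ the $n-n_j$ colors outside $f(\mathcal{P}_j)$.
\end{proof}

The stream assignment algorithm~\cite[Algorithm~2]{kg} builds $\hat G$, colors it with $n$ colors, and assigns to each path its color. Algorithm~\ref{alg:main} is that algorithm, preceded by a counting test and with the coloring and coding steps spelled out.

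\begin{algorithm}
\caption{Stream assignment by color interchange}
\label{alg:main}
{\footnotesize
\begin{algorithmic}[1]
\REQUIRE Paths $\mathcal{P}_1,\ldots,\mathcal{P}_t$ whose coloring graph $\hat G$ has no odd hole
\STATE \label{st:test} If $m_{i,j}>n_j$ for some $i,j$, report that there is no solution and stop.
\STATE \label{st:init} Build $\hat G$, and color each $F_j$ with the colors $1,\ldots,n-n_j$.
\FOR{each sink $i$ and each $x\in\mathcal{P}_i$}
\STATE \label{st:alpha} Choose a color $\alpha\in\{1,\ldots,n\}$ absent from $\mathcal{P}_i$.
\WHILE{$x$ has a neighbor of color $\alpha$}
\STATE \label{st:b} Among these neighbors, choose $b$ with the most neighbors in $\mathcal{P}_i$. Let $F_j$ be the set containing $b$.
\STATE \label{st:beta} Choose a color $\beta\in\{1,\ldots,n\}$ absent from $(\mathcal{P}_i\cap\mathcal{C}_j)\cup F_j$.
\STATE \label{st:swap} Let $H$ be the component containing $b$ of the subgraph induced by the colors $\alpha$ and $\beta$. Interchange $\alpha$ and $\beta$ on $H$.
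\ENDWHILE
\STATE Give $x$ the color $\alpha$.
\ENDFOR
\STATE Assign to each path its color, and build the code of Theorem~\ref{thm:closure}.
\end{algorithmic}
}
\end{algorithm}

\begin{example}[Extended butterfly network]
In this network from~\cite{kg}, sink~1 has two paths and sink~2 has three paths $p,p',p''$, of which only $p$ and $p'$ overlap paths to sink~1. The single fictitious vertex $b\in F_1$ starts with color~1. Suppose that $p''$ and $p'$ are treated first and receive colors 2 and~3. Then $x=p$ needs $\alpha=1$, which conflicts with $b$. The color $\beta=2$ is absent from $\{p,p',b\}$, and the interchange recolors $b$ with~2. Now $p$ takes color~1, and the paths to sink~1 go on to take colors 1 and~3.
\end{example}

\subsection{Scope}

We keep the restrictions of~\cite{kg}. The paths are fixed in advance, exactly $n$ streams are available, every path is saturated, and intermediate decoding is excluded. A negative answer refers to solutions of this kind. The test in step~\ref{st:test} is necessary for every coloring graph, but we prove it sufficient only in the absence of odd holes.

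\section{Efficient Solution in the Absence of Odd Holes}
\label{sec:main}

An \emph{odd hole} is an induced cycle of odd length at least~5. A graph is \emph{Berge} if neither it nor its complement has an odd hole. We use only the first half of this condition, and only through the following fact.

\begin{lemma}
\label{lem:parity}
In a graph with no odd hole, let $L$ be an induced path of odd length, and let $z\notin L$ be adjacent to both ends of $L$. Then $z$ is adjacent to two consecutive vertices of $L$.
\end{lemma}

\begin{proof}
The neighbors of $z$ cut $L$ into segments, one of which has odd length. If that length were at least~3, the segment and $z$ would form an odd hole.
\end{proof}

The next lemma shows that an interchange never creates a new conflict at $x$.

\begin{lemma}
\label{lem:exchange}
Suppose that $\hat G$ has no odd hole and that $m_{i,j}\le n_j$ for all $i,j$. Let some vertices be properly colored from $\{1,\ldots,n\}$. Let $x\in\mathcal{P}_i$ be uncolored, and let $\alpha$ be a color which is absent from $\mathcal{P}_i$ but appears on a neighbor of $x$. Then steps \ref{st:b} and~\ref{st:beta} can be carried out, and the component $H$ in step~\ref{st:swap} contains no neighbor of $x$ of color $\beta$.
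\end{lemma}

\begin{proof}
By (R), the vertex $b$ chosen in step~\ref{st:b} is fictitious, say $b\in F_j$. Let $B=\mathcal{P}_i\cap\mathcal{C}_j$ be its set of neighbors in $\mathcal{P}_i$. The set $B\cup F_j$ has $m_{i,j}+n-n_j\le n$ vertices, and one of them, $x$, is uncolored. So some color $\beta$ is absent from it, and $\beta\ne\alpha$ because $b\in F_j$.

Suppose the last assertion fails. Let $L=b,\ldots,b',y$ be a shortest path in $H$ from $b$ to the set of neighbors of $x$ of color $\beta$. It is induced, and it has odd length because its colors alternate. By (R) and (F), every common neighbor of $x$ and $b$ lies in $B\cup F_j$, where $\beta$ is absent. Hence $y$ is not adjacent to $b$, and $L$ has length at least~3. We note two properties of $L$.
\begin{itemize}
\item[(i)] Every edge of $L$ has a regular end. Otherwise, by (F), a vertex of $L$ next to that edge would be adjacent to both of its ends.
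\item[(ii)] No vertex of $L$ other than $y$ lies in $\mathcal{P}_i$. Such a vertex would have color $\beta$ and be adjacent to $x$, giving a shorter path.
\end{itemize}

Let $z\in B$ be adjacent to $y$. It is not on $L$, since neither $\alpha$ nor $\beta$ appears on $B$. By Lemma~\ref{lem:parity}, $z$ is adjacent to both ends of some edge of $L$. One of these ends is regular by (i), so it lies in $\mathcal{P}_i$ by (R), so it is $y$ by (ii). Therefore $y\in\mathcal{P}_i$, and $z$ is adjacent to $b'$.

Taking $z=x$ shows that $y\in\mathcal{P}_i\setminus B$. As $\mathcal{P}_i$ is a clique, every $z\in B$ is then adjacent to $y$, and hence to $b'$. So $b'$ has color $\alpha$ and is adjacent to all of $B\cup\{y\}$, including $x$. This contradicts the choice of $b$.
\end{proof}

We can now prove the theorem of Koo and Gill, with a polynomial bound for the construction as well as for the decision.

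\begin{theorem}
\label{thm:main}
Suppose that the coloring graph of the given paths has no odd hole, as is the case when it is Berge. Then a saturating and decodable solution with no intermediate decoding exists if and only if
\begin{equation}
\label{eq:test}
m_{i,j}\le n_j\quad\text{for all sinks }i,j.
\end{equation}
This condition can be checked in polynomial time. When it holds, the stream assignment algorithm, implemented as in Algorithm~\ref{alg:main}, finds a solution in polynomial time.
\end{theorem}

\begin{proof}
In a solution, the $m_{i,j}$ paths of $\mathcal{P}_i\cap\mathcal{C}_j$ are assigned distinct streams, all of which lie in $f(\mathcal{P}_j)$ by Theorem~\ref{thm:closure}. So \eqref{eq:test} is necessary. It is checked by counting, once the sets $\mathcal{C}_j$ are known.

Assume \eqref{eq:test}. The partial coloring in step~\ref{st:init} is proper by (F). The color $\alpha$ in step~\ref{st:alpha} exists because $|\mathcal{P}_i|\le n$ and $x$ is uncolored. An interchange on a whole two-colored component keeps the coloring proper. By Lemma~\ref{lem:exchange}, it gives the color $\alpha$ to no neighbor of $x$, so $\alpha$ remains absent from $\mathcal{P}_i$. It also removes $\alpha$ from the neighbor $b$. Initially $x$ has at most $t$ neighbors of color $\alpha$, at most one in each $F_j$. Hence $x$ can be colored after at most $t$ interchanges.

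The whole of $\hat G$ is therefore colored with $n$ colors after at most $nt^2$ interchanges. Each one is chosen and performed in time linear in the size of $\hat G$, which has $nt$ vertices. Theorems~\ref{thm:coloring} and~\ref{thm:closure} turn the coloring into a solution in polynomial time.
\end{proof}

It is not necessary to run the Berge recognition algorithm~\cite{recog} beforehand. On an arbitrary input satisfying \eqref{eq:test}, run Algorithm~\ref{alg:main} and stop if $H$ ever contains a neighbor of $x$ of color $\beta$. If this never happens, the output is a solution. If it does, the proof of Lemma~\ref{lem:exchange} shows that a segment of $L$ and a vertex of $B$ form an odd hole, which certifies that $\hat G$ is not Berge.

\section{Conclusion}

For fixed paths and no intermediate decoding, the tractability of stream assignment on Berge coloring graphs follows from one parity argument and one extremal choice. The same argument yields the coloring, so neither the strong perfect graph theorem nor a general algorithm for perfect graphs is needed. We have not addressed how to select paths whose coloring graph avoids odd holes, or what can be gained by allowing intermediate decoding.

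\end{document}
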